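# SAGE Algorithms with Random Shifts and Skipped Zeros: Convergence to Second-Order Points for Nonconvex Analytic Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Fessler and Hero for space-alternating generalized EM (SAGE) reconstruction requires a strictly concave objective. For nonconvex penalties, later theory gives convergence to a stationary point, which may be a saddle. We study two changes to the PML-SAGE-5 and PML-SAGE-6 algorithms: the hidden-data shift is multiplied by a random factor arbitrarily close to one, and zero pixels are revisited with slowly vanishing frequency. We assume positive background rates, a recorded count in view of every pixel, a real-analytic penalty bounded below, and a strictly concave M-step, obtained with a proximal term if necessary. From every initial image outside an explicit null set, the iterates then converge almost surely to a Karush-Kuhn-Tucker point whose Hessian is negative semidefinite on the positive pixels. Strict complementarity, nonsingular Hessians, isolated stationary points and coupling between pixels are not required. An example shows that the conclusion fails, on an open set of initial images, for the original algorithms and for arbitrarily small fixed revisiting frequencies.

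## I. INTRODUCTION

Emission tomography and photon-limited imaging lead to the maximization of a penalized Poisson log-likelihood over nonnegative images. The SAGE algorithms of Fessler and Hero [1] do this one pixel at a time. They gain speed by shifting part of the background into the hidden data of the current pixel, which also allows that pixel to reach zero and to leave it again. Theorem 1 of [1] proves convergence to the maximizer when the objective is strictly concave, the penalty has positive curvature along each pixel, and the shifts are positive. Edge-preserving penalties such as those of [2, 3] are not convex, and for them one would like to know what the algorithm finds.

The relevant later work falls into three groups: 1) first-order convergence, 2) saddle avoidance for smooth updates, and 3) saddle avoidance under constraints.

Results of the first group replace concavity by a Łojasiewicz inequality [4–6]; see [7] for a recent version aimed at Poisson imaging. They give convergence to a stationary point, but say nothing about the curvature there.

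In the second group, Lee *et al.* [8] use the stable manifold theorem to show that unconstrained cyclic coordinate descent avoids strict saddles from almost every starting point. Chen, Li and Lu [9] randomize both the coordinate and the step size, and treat a fixed starting point. They assume that saddles have nonsingular Hessians and that every coordinate direction excites the unstable subspace, which can fail for a block-diagonal Hessian. Chen, Li and Li [10] remove the latter assumption for almost every starting point, but retain nonsingularity. None of these results applies to a SAGE update that truncates at zero, since such an update is neither smooth nor invertible.

In the third group, the general theorems of [11, 12] require an active manifold, which on the orthant amounts to strict complementarity. Without it, projected gradient descent can fail despite random initialization [13]. A recent result for sparse optimization [14] dispenses with strict complementarity on the event that its algorithm randomizes only finitely many steps.

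This paper proves saddle avoidance with no regularity hypothesis on the saddle. Under the assumptions of Section II, we show that SAGE with random shifts, started outside an explicit null set, can approach a strict saddle in only one way: pixels must switch on or off in a positive fraction of all sweeps. Revisiting zero pixels with vanishing frequency rules this out. We also show that persistent switching really can stabilize a saddle.

The idea of following amplification over windows of fixed length comes from [9], and the growth estimate for the linearized sweep is the energy argument of [8]. The new step is to follow a single partial derivative, whose response to its own update is a polynomial in the later step sizes. This polynomial is nonzero for every pattern of truncations, and it has an exponentially large coefficient when no switching occurs.

Section II describes the method and its convergence properties. Section III gives the counterexample, and Section IV discusses limitations. Appendix I contains the main theorem and its proof.

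## II. THE METHOD

### A. Problem

Let $y_n\ge0$ be the counts, $a_{nk}\ge0$ the system matrix, and $r_n$ the background rates. We maximize $\Phi=L-P$ over $\Theta^+=[0,\infty)^p$, where

$$L(\lambda)=\sum_n\big(y_n\log\bar y_n(\lambda)-\bar y_n(\lambda)\big),\qquad \bar y_n(\lambda)=\sum_k a_{nk}\lambda_k+r_n .$$

Write $a_{\cdot k}=\sum_n a_{nk}$ and $e_k(\lambda)=\sum_n a_{nk}y_n/\bar y_n(\lambda)$.

**Assumption 1:** Every $r_n$ is positive, and for every $k$ there is an $n$ with $a_{nk}y_n>0$.

**Assumption 2:** $P$ is real-analytic on an open set containing $\Theta^+$, and is bounded below on $\Theta^+$.

**Assumption 3:** A constant $\mu\ge0$ is given such that $\partial_k^2P+\mu>0$ on $\Theta^+$ for every $k$.

It follows that $e_k>0$ and that the upper level sets of $\Phi$ are compact. Under the curvature condition of [1] one can take $\mu=0$. Neighbor-difference penalties with potential $t^2/(1+t^2)$ or $\log(1+t^2)$ satisfy Assumptions 2 and 3 at any penalty strength, for a suitable $\mu$.

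### B. Algorithm

The shift used in [1] is

$$\bar z_k(\lambda)=\min_{n:\,a_{nk}>0}\frac{r_n}{a_{nk}}\qquad\text{or}\qquad \bar z_k(\lambda)=\min_{n:\,a_{nk}>0}\frac{\bar y_n(\lambda)}{a_{nk}}-\lambda_k,$$

for PML-SAGE-5 and PML-SAGE-6 respectively. Our results hold for either choice.

Fix any $\omega_{\min}\in(0,1)$. To update pixel $k$, draw $\omega$ uniformly from $[\omega_{\min},1]$, independently of the past, and put $z=\omega\bar z_k(\lambda)$. Replace $\lambda_k$ by the maximizer over $s\ge0$ of

$$\phi(s)=-a_{\cdot k}(s+z)+(\lambda_k+z)e_k(\lambda)\log(s+z)-P(s,\lambda_{-k})-\frac\mu2(s-\lambda_k)^2. \tag{1}$$

With $\omega=1$ and $\mu=0$ this is the update of [1]. No noise is added to the image, and $\Phi$ never decreases.

### C. Choosing the Sweeps

A *sweep* visits each pixel once. The orders of the sweeps are arbitrary but fixed in advance, so alternating raster scans are allowed. A prescribed sequence of sweeps $m_1<m_2<\cdots$ are *full*, meaning that every visit performs the update (1). In the other sweeps, a pixel that is zero when visited is skipped. Zero-skipping is a known means of saving computation [15].

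We write $\lambda^i$ for the image after $i$ visits, and draw an $\omega$ at every visit, whether or not it is used.

**Condition 1:** $m_{j+1}-m_j=j^{o(1)}$ as $j\to\infty$.

**Condition 2:** $m_j/j\to\infty$.

The choice $m_{j+1}-m_j=\lceil\log(j+1)\rceil$ satisfies both conditions. The schedule of [1], in which every sweep is full, satisfies only the first.

### D. Convergence Properties

Let $\lambda^\star\in\Theta^+$ have support $F=\{k:\lambda_k^\star>0\}$. It is a Karush-Kuhn-Tucker (KKT) point if $\partial_k\Phi(\lambda^\star)=0$ on $F$ and $\partial_k\Phi(\lambda^\star)\le0$ off $F$. It is *strictly complementary* if the latter inequalities are strict. A KKT point is a *second-order point* if $[\nabla^2\Phi(\lambda^\star)]_{FF}$ is negative semidefinite, and a *strict saddle* otherwise.

Join two pixels $j\ne k$ when $\partial_j\partial_k\Phi(\lambda^\star)\ne0$. A connected component $B$ of the resulting graph on $F$ is *unstable* if $[\nabla^2\Phi(\lambda^\star)]_{BB}$ has a positive eigenvalue. Every strict saddle has such a component. Define

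$$\mathcal E=\{\lambda\in\Theta^+:\ \lambda_B=\lambda_B^\star\text{ for some strict saddle }\lambda^\star\text{ and unstable component }B\text{ of }\lambda^\star\}. \tag{2}$$

This set has Lebesgue measure zero (Lemma 6) and does not contain the zero image. Some exception is unavoidable, since an algorithm started at a saddle stays there.

Theorem 1 in Appendix I shows the following under Assumptions 1–3.

- Under Condition 1, the iterates converge to a KKT point from every initial image.
- Under Conditions 1 and 2, the limit is almost surely a second-order point for every initial image outside $\mathcal E$. This is the main result.
- Under Condition 1, for a fixed initial image and almost every nonnegative linear addition to the penalty, the limit is almost surely a strict local maximizer.

## III. PERIODIC SWEEPS

We now show that Condition 2 cannot be replaced by a small fixed frequency of full sweeps. The case $R=1$, $\omega\equiv1$ below is the algorithm of [1].

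**Proposition 1:** Let $R$ be 1 or an even number, and let $m_j=1+(j-1)R$. There is an eight-pixel problem satisfying Assumptions 1–3 with $\mu=0$ that has the following property. With the order $1,\dots,8$, the iterates converge to a strict saddle from a nonempty open set of initial images, for every sequence of values $\omega\in[\omega_{\min},1]$.

*Proof:* Let $R$ be even. Put $\xi_k=\lambda_k-1$ for $k=1,2,6,7$, put $\xi_3=1-\lambda_3$, and put $\xi_k=\lambda_k$ for $k=4,5,8$. Let $w=\xi_1-\xi_2$, define $\kappa$ by $4^{R-1}(6-2\kappa)=16^{-R}$, and for small $\varepsilon>0$ set

$$\begin{aligned}f_0={}&\tfrac14\sum_{j<k\le3}(\xi_j-\xi_k)^2+\sum_{k=4}^8\big(\tfrac12\xi_k^2+\xi_k^4\big)\\&-2\xi_6\xi_7-\xi_4\xi_7-\kappa\xi_4\xi_5+\xi_5\xi_6+\xi_8(\xi_4+\xi_5-\varepsilon w).\end{aligned}$$

The null direction $(1,1,-1)$ of the first sum leaves the orthant, so $f_0$ grows at least quadratically on $\Theta^+$. Take the identity system matrix, $r_n=y_n=1$, and $P=\Gamma f_0+L$ with $\Gamma>1$. Then $\Phi=-\Gamma f_0$, and Assumptions 1–3 hold with $\mu=0$.

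Near $\xi=0$ we have $-\phi''=\Gamma\partial_k^2f_0+O(1)$. Each update therefore has the form $\lambda_k\leftarrow[\lambda_k-d\,\partial_kf_0]_+$, with $d$ as close to 1 as we wish when $\Gamma$ is large and $\xi$ is small.

Consider first the ideal updates in which $d=1$, the quartic terms are omitted, and the effect of $\varepsilon\xi_8$ on pixels 1 and 2 is omitted. Each of $\xi_1,\xi_2,\xi_3$ is replaced by the mean of the other two. When $\xi_3=(\xi_1+\xi_2)/2$, one sweep multiplies $w$ by $-1/8$. The remaining updates are

$$\xi_4\leftarrow[\xi_7+\kappa\xi_5-\xi_8]_+,\qquad \xi_5\leftarrow[\kappa\xi_4-\xi_6-\xi_8]_+,$$
$$\xi_6\leftarrow2\xi_7-\xi_5,\qquad \xi_7\leftarrow2\xi_6+\xi_4,\qquad \xi_8\leftarrow[\varepsilon w-\xi_4-\xi_5]_+ .$$

Start a cycle of $R$ sweeps with $w<0$, $\xi_3=(\xi_1+\xi_2)/2$, $\xi_4=\xi_5=\xi_8=0$, and $\xi_7=2\xi_6=v$, where $0<v\ll\varepsilon|w|$.

- The first sweep gives $w>0$, $\xi_4=v$, $\xi_5=(\kappa-\frac12)v$, $\xi_7=(6-2\kappa)v$ and $\xi_8\approx\varepsilon w\gg v$.
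- In the second sweep, $\xi_8$ forces $\xi_4$ and $\xi_5$ to zero. Then $\xi_8$ itself returns to zero, because now $w<0$.
- In each of sweeps $2,\dots,R$, the value of $\xi_7$ is multiplied by 4.

Let $W=(w,\ \xi_3-\frac12(\xi_1+\xi_2))$ and $V=(\xi_7,\ \xi_7-2\xi_6)$. Take narrow cones about the negative first axis for $W$ and the positive first axis for $V$. On these cones the ideal cycle maps $W$ and $V$ linearly onto the axes, with factors close to $8^{-R}$ and $16^{-R}$.

Now fix $\eta>0$, choose $\varepsilon$ small, and choose $\Gamma$ large. Consider states near $\xi=0$ with $W,V$ in the cones, $\|V\|$ small relative to $\varepsilon\|W\|$, and $\xi_4,\xi_5,\xi_8$ small relative to $\|V\|$. This set has nonempty interior.

All sign conditions above are strict, so the true cycle sets the same pixels exactly to zero. The other pixels affect $W$ only through $\xi_8=O(\varepsilon\|W\|)$. The variable $\xi_8$ is negligible when pixels 4 and 5 are first updated, and afterwards affects them only by forcing them to zero. Hence the true values of $W$ and $V$ after the cycle differ from the ideal ones by at most $\eta\|W\|$ and $\eta\|V\|$.

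For small $\eta$ the cones are preserved, and $\|W\|$ and $\|V\|/\|W\|$ decrease geometrically. The total movement is bounded by a constant times the initial $\|W\|$, so the argument repeats in every cycle. The limit has $\xi_1=\xi_2=\xi_3$ and $\xi_4=\dots=\xi_8=0$. There the gradient vanishes, pixels 6 and 7 equal 1, and the Hessian of $f_0$ on those two pixels has eigenvalue $-1$.

For $R=2$ no visit is skipped along these trajectories, so they also serve for $R=1$. □

## IV. DISCUSSION

The two modifications have different roles. Random shifts keep the gradient along an unstable group of pixels from becoming small too quickly. Skipping prevents truncation from repeatedly cancelling the growth of that gradient, as it does in Proposition 1.

The result has limits. It concerns curvature along the positive pixels only. A degenerate second-order point need not be a local maximizer, and nothing is claimed about global maxima of nonconcave objectives. We give no bound on the time spent near a saddle. Zero shifts and nonsmooth penalties are not covered.

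## V. APPENDIX I: CONVERGENCE

Assumptions 1–3 hold throughout. Put $f=-\Phi$ and $g=\nabla f$, and let $u_k$ be the $k$th unit vector. The letters $c,C$ denote positive constants that may change from line to line. The first two lemmas follow standard lines [1, 5, 6].

**Lemma 1:** The iterates stay in a compact set. If an update at $\lambda$ replaces $\lambda_k$ by $s$, then:

1. $f$ decreases by at least $c(s-\lambda_k)^2$.
2. If $s>0$ then $|g_k(\lambda)|\le C|s-\lambda_k|$, and if $s=0$ then $g_k(\lambda)\ge0$.
3. Given the past, the law of $s$ restricted to $(0,\infty)\setminus\{\lambda_k\}$ is absolutely continuous.

*Proof:* Since $a_{nk}(\lambda_k+z)\le\bar y_n(\lambda)$, concavity of the logarithm gives

$$\log\frac{\bar y_n(s,\lambda_{-k})}{\bar y_n(\lambda)}\ge\frac{a_{nk}(\lambda_k+z)}{\bar y_n(\lambda)}\log\frac{s+z}{\lambda_k+z}.$$

Thus $\Phi(s,\lambda_{-k})-\Phi(\lambda)\ge\phi(s)-\phi(\lambda_k)$ for all $s\ge0$. The strictly concave function $\phi$ therefore has a unique maximizer, and the iterates stay in a level set of $\Phi$.

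On a box containing that level set, $z$ and $-\phi''$ lie between positive constants. Also $\phi'(\lambda_k)=-g_k(\lambda)$. Parts 1 and 2 follow from optimality of $s$.

A positive maximizer solves $\phi'(s)=0$, and $\partial_z\phi'(s)=e_k(\lambda)(s-\lambda_k)/(s+z)^2$. Hence $ds/dz\ne0$ when $s\ne\lambda_k$, which gives part 3. □

**Lemma 2:** Under Condition 1, for every sequence of values $\omega$, the iterates have finite length and converge to a KKT point.

*Proof:* Define the slope $S\ge0$ by

$$S(\lambda)^2=\sum_{k:\lambda_k>0}g_k(\lambda)^2+\sum_{k:\lambda_k=0}\min\{g_k(\lambda),0\}^2.$$

Let $f_\infty=\lim f(\lambda^i)$. Theorem 3.1 of [4] states that if a subanalytic function has closed domain and is continuous on it, then near each critical point $\lambda^\star$ the quantity $|f-f(\lambda^\star)|^\theta$ is at most a constant times the slope, for some $\theta<1$. Apply this to $f$ with domain $\Theta^+$. Near other points the slope is bounded below. By compactness there is a $\gamma\in(0,1)$ such that $S(\lambda^i)^2\ge c(f(\lambda^i)-f_\infty)^{1+\gamma}$ for large $i$.

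Let round $j$ consist of sweeps $m_j,\dots,m_{j+1}-1$. Let $N_j=j^{o(1)}$ be its number of visits, $\ell_j$ its path length, $\delta_j$ the value of $f-f_\infty$ at its start, and $S_j$ the slope at its end. Apply Lemma 1(2) to the last update of each pixel in the round, and combine Lemma 1(1) with the Cauchy–Schwarz inequality. This gives

$$S_j\le C\ell_j,\qquad \ell_j^2\le CN_j(\delta_j-\delta_{j+1}). \tag{3}$$

If some $\delta_j=0$, the iterates are eventually constant. Otherwise $\delta_{j+1}^{1+\gamma}\le CN_j(\delta_j-\delta_{j+1})$ for large $j$. Treating the cases $\delta_{j+1}\ge\delta_j/2$ and $\delta_{j+1}<\delta_j/2$ separately, we obtain $\delta_{j+1}^{-\gamma}-\delta_j^{-\gamma}\ge c/N_j$. Thus $\delta_j\le j^{-1/\gamma+o(1)}$, and

$$\sum_{n\le j<2n}\ell_j\le C\Big(\delta_n\sum_{n\le j<2n}N_j\Big)^{1/2}\le n^{(1-1/\gamma)/2+o(1)}.$$

Summing over $n=1,2,4,\dots$ proves finite length. Since $S_j\to0$, the limit is a KKT point. □

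For the next two lemmas, fix a strict saddle $\lambda^\star$ with support $F$, an unstable component $B$, and a pixel $k\in B$. Put $H=\nabla^2f(\lambda^\star)$ and $\mathcal A=\{j:g_j(\lambda^\star)=0\}$.

Let $j\in\mathcal A$. By the implicit function theorem, for all $\lambda\in\mathbb R^p$ near $\lambda^\star$ the equation $\phi'(s)=0$ for pixel $j$ has a unique root near $\lambda_j^\star$. This root, which may be negative, has the form

$$s=\lambda_j-d_j(\lambda,z)\,g_j(\lambda). \tag{4}$$

Here $1/d_j$ is the mean of $-\phi''$ between $\lambda_j$ and $s$, so $d_j$ is smooth. Write $d_j(\omega)$ for its value at $\lambda^\star$:

$$\frac1{d_j(\omega)}=\frac{e_j(\lambda^\star)}{\lambda_j^\star+\omega\bar z_j(\lambda^\star)}+\partial_j^2P(\lambda^\star)+\mu .$$

Using $e_j>0$ and $a_{nj}(\lambda_j^\star+z)\le\bar y_n(\lambda^\star)$, we find

$$d_j(\omega)>0,\qquad d_j'(\omega)>0,\qquad d_j(\omega)H_{jj}\le1. \tag{5}$$

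A *window* of length $T\ge2p+2$ begins just before the visit to $k$ in some sweep, and ends just before the visit to $k$ that comes $T$ sweeps later. It contains $T-1$ entire sweeps. Write its random numbers as $(\omega_0,\tilde\omega)$, where $\omega_0$ belongs to the first visit.

A *pattern* $\pi$ labels each visit in the window as *free*, meaning that (4) is applied, or *zero*, meaning that the pixel is set to zero. Pixels in $F$ are always free, and pixels outside $\mathcal A$ are always zero. A pattern is *steady* if each pixel keeps one label throughout.

Let $X_\pi(\lambda,\omega_0,\tilde\omega)$ be the result of applying the pattern to $\lambda$. For fixed $T$ this is defined near $\lambda^\star$, and it fixes $\lambda^\star$. If the algorithm begins a window close enough to $\lambda^\star$, it follows one of these patterns, with skipped visits labeled zero. There are finitely many patterns and visiting orders for each $T$.

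At $\lambda^\star$, a free visit to $j$ has Jacobian $I-d_j(\omega)u_ju_j^\top H$, and a zero visit has Jacobian $I-u_ju_j^\top$. Let $M_1,\dots,M_n$ be the Jacobians of the visits after the first, and define

$$Q_\pi(\tilde\omega)=u_k^\top HM_n\cdots M_1u_k .$$

This is a polynomial in the step sizes of those free visits, of degree at most one in each. By (5), these step sizes are independent bounded random variables with bounded densities.

**Lemma 3:** The polynomial $Q_\pi$ is nonzero for every pattern. For steady patterns,

$$\mathbb E\log|Q_\pi|\ge cT-C,$$

where $c$ and $C$ do not depend on $T$ or on the visiting orders.

*Proof:* The Jacobians of zero visits fix vectors supported on $F$, so the constant term of $Q_\pi$ is $H_{kk}$. If $H_{kk}=0$, then $k$ has a neighbor $j\in B$, because $B$ is unstable. The step size of any visit to $j$ then has coefficient $-H_{jk}^2\ne0$. This proves the first claim.

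Let $\pi$ be steady, and let $\mathcal C\supseteq B$ be the component containing $k$ in the graph on the free pixels. The Jacobians preserve the space $\mathbb R^{\mathcal C}$ of vectors supported on $\mathcal C$, and visits outside $\mathcal C$ act on it as the identity. We work in this space, with $G=H_{\mathcal{CC}}$ and $q(h)=-h^\top Gh$. Diagonalizing $G$ shows that $|q(h)|\le C\|Gh\|^2$, even if $G$ is singular.

A visit to $j\in\mathcal C$ changes $h$ by $-d\,t_ju_j$, where $t_j$ is the current value of $(Gh)_j$. By (5), it increases $q$ by

$$d(2-dG_{jj})t_j^2\ge ct_j^2 .$$

During one sweep $h$ moves by at most $C\sum_j|t_j|$, so at the start of the sweep $\|Gh\|^2\le C\sum_jt_j^2$. Consequently each entire sweep multiplies a positive value of $q$ by at least $1+c$.

Let $M$ be the product of the Jacobians over all entire sweeps of the window except the first $p$ and the last $p$. Since $B$ is unstable, there is a fixed $h$ with $q(h)>0$, and

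$$\|GMh\|^2\ge c\,q(Mh)\ge c(1+c)^{T-1-2p}.$$

Hence some entry $(GM)_{ji}$ has modulus at least $\exp(cT-C)$.

Condition on the random numbers in $M$. Then $Q_\pi$ is a polynomial in at most $2p(p+1)$ remaining step sizes. Choose simple paths $k=i_0,\dots,i_a=i$ and $j=j_0,\dots,j_b=k$ in $\mathcal C$. Select visits to $i_1,\dots,i_a$ in successive sweeps before $M$, and visits to $j_0,\dots,j_{b-1}$ in successive sweeps after $M$. The product of the selected step sizes has coefficient

$$\pm\,(GM)_{ji}\prod_{l=1}^aH_{i_li_{l-1}}\prod_{l=1}^bH_{j_lj_{l-1}},$$

whose modulus is at least $\exp(cT-C)$.

Finally, a bounded random variable $d$ with bounded density satisfies

$$\mathbb E\log|\alpha+\beta d|\ge\log\max\{|\alpha|,|\beta|\}-C.$$

Indeed, the density bound gives the lower bound $\log|\beta|-C$, and $|\alpha+\beta d|\ge|\alpha|/2$ when $|\alpha|$ is large relative to $|\beta|$. Applying this inequality to one variable at a time bounds the conditional mean of $\log|Q_\pi|$ below by the logarithm of the modulus of any chosen coefficient, with a loss of $C$ per variable. The number of variables does not depend on $T$, so the second claim follows. □

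When $g_k(\lambda)\ne0$, define the amplification ratio

$$\rho_\pi(\lambda,\omega_0,\tilde\omega)=\frac{g_k(X_\pi(\lambda,\omega_0,\tilde\omega))}{g_k(\lambda)} .$$

The denominator may be far smaller than the other components of the gradient, so the linearized algorithm need not approximate this ratio. It does approximate the derivative of the ratio with respect to $\omega_0$, and that is enough.

**Lemma 4:** There are $T$, constants $K$ and $C$, and an open neighborhood $U$ of $\lambda^\star$ with the following property. For $\lambda\in U$ with $g_k(\lambda)\ne0$, the variables $Y_\pi=\min\{\log|\rho_\pi|,K\}$ satisfy

$$\mathbb E\,Y_\pi^4\le C\quad\text{for every }\pi,\qquad \mathbb E\,Y_\pi\ge1\quad\text{for every steady }\pi .$$

*Proof:* Consider PML-SAGE-5 first, for which $X_\pi$ is smooth, and fix $T$. The number $\omega_0$ enters only through the first step (4), which is proportional to $g_k(\lambda)$. By the chain rule this factor cancels in $D=\partial\rho_\pi/\partial\omega_0$. Thus $D$ extends to a smooth function for all $\lambda$ near $\lambda^\star$, and

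$$D(\lambda^\star,\omega_0,\tilde\omega)=-d_k'(\omega_0)\,Q_\pi(\tilde\omega). \tag{6}$$

By Lemma 3 and (5), the right side is an analytic function that is not identically zero. At each point of the cube of random numbers, it therefore has a nonzero directional derivative of some order $m\ge0$. That derivative of $D$ stays bounded away from zero in a small ball about the point, for all $\lambda$ near $\lambda^\star$.

We use the one-dimensional sublevel estimate [16]: if $|\psi^{(m)}|\ge c$ on an interval and $m\ge1$, then $\{|\psi|\le t\}$ has length at most $C_m(t/c)^{1/m}$. Fubini's theorem and a finite covering of the cube give $\beta>0$ such that

$$\Pr(|D|\le t)\le Ct^\beta\qquad(t>0),$$

uniformly for $\lambda$ near $\lambda^\star$.

Fix $\tilde\omega$ and $\tau\in(0,1)$. Since $\partial D/\partial\omega_0$ is bounded, the range of $\omega_0$ splits into at most $C/\tau$ intervals on which $D$ varies by at most $\tau$. If such an interval contains a point with $|D|>2\tau$, then $\rho_\pi$ is monotone there, with slope at least $\tau$ in modulus. The set $\{|\rho_\pi|\le t\}$ meets that interval in length at most $2t/\tau$. Taking $\tau=t^{1/3}$ gives

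$$\Pr(|\rho_\pi|\le t)\le\Pr(|D|\le2\tau)+Ct/\tau^2\le C(t^{\beta/3}+t^{1/3})\qquad(0<t<1). \tag{7}$$

This proves the fourth-moment bound for any fixed $T$ and $K$.

Let $c_0=\frac12\min d_k'$, and take $K\ge\log(c_0\sup|Q_\pi|)$ for all $\pi$. Fix $\tilde\omega$ with $Q_\pi(\tilde\omega)\ne0$. By (6), once $\lambda$ is close enough to $\lambda^\star$, the ratio $\rho_\pi$ is monotone in $\omega_0$ with slope at least $c_0|Q_\pi|$ in modulus. There is then a point $\hat\omega\in[\omega_{\min},1]$ such that

$$Y_\pi\ge\log\big(c_0|Q_\pi|\,|\omega_0-\hat\omega|\big).$$

So the mean of $Y_\pi$ over $\omega_0$ is at least $\log|Q_\pi|-C_0$, where $C_0$ does not depend on $T$. These means are uniformly integrable in $\tilde\omega$ by (7). Fatou's lemma and Lemma 3 now give, for steady $\pi$,

$$\liminf_{\lambda\to\lambda^\star,\ g_k(\lambda)\ne0}\mathbb E\,Y_\pi\ge cT-C-C_0 ,$$

with the constants of Lemma 3. Choose $T$ so that the right side is at least 2, and then choose $U$.

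For PML-SAGE-6, near $\lambda^\star$ each $\bar z_j$ is the minimum of finitely many affine functions that agree at $\lambda^\star$. Selecting one at each visit gives finitely many smooth versions of $\rho_\pi$, all satisfying (6). The true ratio is continuous and equals one of these versions at each point. Hence (7) follows by a union bound. A continuous selection of finitely many smooth functions inherits a common one-sided bound on their derivatives, so the monotonicity argument also carries over. □

Say that a sweep or a window *switches* if some pixel passes from zero to a positive value, or the reverse, during it.

**Lemma 5:** Almost surely the following holds. If the iterates converge to a strict saddle, and a pixel in one of its unstable components changes infinitely often, then the switching sweeps have positive lower density.

*Proof:* Fix $k$. Each strict saddle having $k$ in an unstable component has a neighborhood $U$ as in Lemma 4. Shrink $U$ so that any window begun in $U$ follows a pattern. Countably many such neighborhoods cover these saddles.

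An update changes pixel $k$ only if $g_k\ne0$. It therefore suffices to fix one $U$, with its $T$ and $\mathcal A$, and one sweep $m$, and to argue as follows. Let $x_0,x_1,\dots$ be the images at the starts of consecutive windows beginning in sweep $m$. Consider the event that all $x_l$ lie in $U$ and $g_k(x_0)\ne0$. By Lemma 4, almost surely on this event every $g_k(x_l)$ is nonzero.

For window $l$, let $Y_l$ be $Y_\pi$ for the steady pattern whose free pixels are the members of $\mathcal A$ that are positive in $x_l$. This variable is defined whether or not the algorithm follows that pattern. Let $Z_l=\max_\pi|Y_\pi|$. If $x_l\notin U$ or $g_k(x_l)=0$, set $Y_l=Z_l=1$ instead.

The random numbers of a window are independent of its past. Lemma 4 and the strong law for martingale differences with bounded variances give, almost surely,

$$\liminf_n\frac1n\sum_{l<n}Y_l\ge1,\qquad \limsup_n\frac1n\sum_{l<n}Z_l^2\le C .$$

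If window $l$ does not switch, it follows the steady pattern just described, so $\log|g_k(x_{l+1})/g_k(x_l)|\ge Y_l$. If it switches, this logarithm is at least $-Z_l\ge Y_l-2Z_l$. Let $\nu_n$ be the number of switching windows among the first $n$. By the Cauchy–Schwarz inequality,

$$\log\left|\frac{g_k(x_n)}{g_k(x_0)}\right|\ge(1-o(1))\,n-2\sqrt{(C+o(1))\,n\,\nu_n}.$$

The left side is bounded above, so $\liminf\nu_n/n\ge1/(4C)$. Windows have fixed length and each sweep meets at most two of them, which proves the lemma. □

**Lemma 6:** The set $\mathcal E$ in (2) has measure zero. If $\lambda^0\notin\mathcal E$, then with probability one the iterates do not converge to a strict saddle having an unstable component on which they are eventually constant.

*Proof:* Fix $k\in B\subseteq F$. Let $\mathcal Z$ be the set of strict saddles with support $F$ that have $B$ as an unstable component. It is a countable union of compact sets, so its projections are measurable. Fix the values of the pixels in $B\setminus\{k\}$. We claim that the values of $\lambda_k$ at the corresponding points of $\mathcal Z$ form a null set.

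At such a point, $\partial_kg_j\ne0$ for some $j\in B$: take a neighbor of $k$, or $j=k$ if $B=\{k\}$. In the variables $(\lambda_k,\lambda_{F\setminus B})$, the set $\{g_j=0\}$ is locally a smooth graph $\lambda_k=\psi(\lambda_{F\setminus B})$. At every point of $\mathcal Z$ on this graph, $\partial_lg_j=0$ for $l\in F\setminus B$, because $B$ is a component. Thus $\nabla\psi=0$ there, and $\lambda_k$ is a critical value of $\psi$. If $F=B$, the graph is a single point. Countably many graphs suffice, so the claim follows from Sard's theorem.

Fubini's theorem now shows that $\mathcal E$ is null.

Suppose that $\lambda^0\notin\mathcal E$, that the limit lies in $\mathcal Z$, and that the pixels of $B$ are eventually constant. Some pixel of $B$ must have changed. Consider the last such change, and call its pixel $k$. Its new value is positive and lies in the null set above, which is determined by the image before that visit. By Lemma 1(3) this has probability zero. A countable union over visits and over $k,B,F$ completes the proof. □

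**Theorem 1:** Let Assumptions 1–3 and Condition 1 hold, and generate $\{\lambda^i\}$ from any $\lambda^0\in\Theta^+$ by either algorithm of Section II.

**(a)** For every realization, $\sum_i\|\lambda^{i+1}-\lambda^i\|<\infty$, and the limit $\lambda^\infty$ is a KKT point.

**(b)** Suppose that $\lambda^0$ lies outside the null set $\mathcal E$. Almost surely, either $\lambda^\infty$ is a second-order point or the switching sweeps have positive lower density. **If Condition 2 also holds, then $\lambda^\infty$ is almost surely a second-order point.**

**(c)** Fix $\lambda^0$ and replace $P(\lambda)$ by $P(\lambda)+b^\top\lambda$. For almost every $b\in[0,\infty)^p$, the iterates almost surely converge at a linear rate to a strict local maximizer. This part does not need Condition 2.

*Proof:*

- Part (a) is Lemma 2.

- The alternative in (b) follows from Lemmas 5 and 6. A pixel can leave zero only in a full sweep, and it can reach zero at most once more often than it leaves. If $j$ of the first $m$ sweeps are full, then at most $p(2j+1)$ of those $m$ sweeps switch. Under Condition 2 this number is $o(m)$.

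- For (c), let $g$ denote the gradient for $b=0$. A KKT point with support $F$ satisfies $b_F=-g_F(\lambda_F,0)$. By Sard's theorem, for almost every $b$ all such points have nonsingular $[\nabla^2f]_{FF}$. Adding one equation $b_j=-g_j(\lambda_F,0)$ with $j\notin F$, or $\lambda_k=\lambda_k^0$ with $k\in F$, confines $b$ to a smooth image of a space of dimension $p-1$. Thus, for almost every $b$, all KKT points are also strictly complementary and $\lambda^0\notin\mathcal E$.

  Near a strictly complementary limit, the pixels outside $F$ are set to zero and stay there, so switching stops. By (b), the limit is almost surely a second-order point. Nonsingularity and strict complementarity make it a strict local maximizer.

  Eventually (3) holds for single sweeps with $N_j=p$. On the face of the limit we have $c\|\lambda-\lambda^\infty\|^2\le f-f_\infty\le CS^2$ near $\lambda^\infty$. Together these give a linear rate. □

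*Remark:* The modifications preserve the conclusion of [1] for twice continuously differentiable penalties satisfying the other assumptions above. Lemma 1 and (3) need no more smoothness than that. Since $\sum1/N_j=\infty$, (3) gives $\liminf S_j=0$, so some cluster point is a KKT point. If $\Phi$ is strictly concave, that point is the unique maximizer, and monotonicity forces the whole sequence to converge to it.
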